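# How large a graph does standard inference need in order to plan?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under stochastic dynamics, planning differs from marginal, maximum-a-posteriori (MAP) and marginal MAP inference on the factor graph of a Markov decision process (MDP). Can a larger graph remove the difference? We answer this for graphs that are built from the dynamics, have log-potentials affine in the rewards, and are solved exactly by variable elimination. Consider tabular MDPs with at most $n$ states and actions, two successors per action, horizon $T$ and risk parameter $\lambda>0$. At elimination cost $S$, the smallest achievable error in the exponential utility, in the worst case over dynamics and real rewards, is
$$\Theta\Big(\frac{T\log n}{\lambda\log S}\Big).$$
This holds for each of the three types of inference, for large $n$ and all $S$ between a fixed polynomial in $nT$ and $\exp(\min\{n^c,cT\})$, where $c>0$ is a constant. The upper bound is an explicit MAP model. The lower bound needs no complexity assumption. It also covers factors that are arbitrary nondecreasing functions of the rewards of one time step.

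## 1 Introduction

Lázaro-Gredilla et al. (2024) identify planning as a type of inference with its own entropy term, and place it between marginal MAP (MMAP) and marginal inference. Their comparison keeps the factor graph fixed. A modeler has more freedom than that, and can add latent variables, replicate trajectories or temper the factors before calling a standard solver. This leaves open whether the separation belongs to planning itself or only to the usual graph.

In this work we measure what that freedom is worth, for tabular MDPs with two successors per action, a fixed $\lambda>0$, and log-linear models solved by exact elimination. On the usual graph, each standard type can make a constant error per step. We show that for horizon $T=n$, MAP inference on a graph of cost $n^{O(k)}$ reduces this to $O(1/k)$. Our main result is that, for $k$ up to a small power of $n$, no such model improves on this rate in the worst case, whichever of the three types it uses. Table 1 summarizes the bounds.

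| Graph | Type of inference | Worst-case error | See |
|---|---|---|---|
| Usual MDP graph | Marginal, MAP or MMAP | $\Omega(T/\lambda)$ | Section 4.1 |
| Our graph of cost $S$ | MAP | $O\big(T\log n/(\lambda\log S)\big)$ | Theorem 1 |
| Any log-linear or monotone graph of cost $S$ | Marginal, MAP or MMAP | $\Omega\big(T\log n/(\lambda\log S)\big)$ | Theorem 2 |

*Table 1: Error in the utility for $\lambda>0$, two successors per action, unrestricted real rewards, and $S$ in the range of Corollary 3.*

## 2 Background

### 2.1 MDPs and their utility

An MDP has an initial distribution $P(x_1)$, dynamics $P(x'|x,a)$, and real reward tables $R=(R_t(x,a,x'))_{t=1}^T$. Here $T$ counts decisions. For $\lambda>0$ its *utility* is
$$F_\lambda(R)=\frac1\lambda\log\max_\pi\mathbb E_\pi\exp\Big(\lambda\sum_{t=1}^T R_t(x_t,a_t,x_{t+1})\Big),$$
and $F_0(R)$ is the best expected total reward. The *successors* of $(x,a)$ are the states with $P(x'|x,a)>0$.

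For the usual factor graph, Lázaro-Gredilla et al. (2024) prove
$$\max\{F^{\rm MAP}_\lambda,F_\lambda^{{\rm marginal}^{\rm U}}\}\le F^{\rm MMAP}_\lambda\le F_\lambda\le F^{\rm marginal}_\lambda, \tag{1}$$
where the superscript U denotes a uniform prior on actions.

### 2.2 Standard inference on another graph

A *surrogate* is a finite factor graph with nonnegative factors $f_i(z;R)$, in which each variable is marked either for summation or for maximization. It defines
$$Z(R)=\max_{z_{\max}}\sum_{z_{\rm sum}}\prod_i f_i(z;R),$$
and reports an estimate $\hat F(R)$ that is a nondecreasing function of $Z(R)$. Marginal and MAP inference are the cases with only one kind of variable. The *error* is $\sup_R|\hat F(R)-F_\lambda(R)|$.

The surrogate may depend arbitrarily on the dynamics, $T$ and $\lambda$. The rewards enter only through the entries of the factors. That dependence must be restricted, since otherwise one factor could hold the answer. We consider two classes.

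- **Log-linear.** Each entry is either identically zero or the exponential of an affine function of $R$, and $\hat F=\alpha\log Z$ for some $\alpha>0$. The coefficients may have any sign and may involve all time steps. Every estimate in Eq. (1) has this form.
- **Monotone.** Each entry is an arbitrary nondecreasing function of the whole table $R_t$, for a single $t$ that may vary between entries.

*Variable elimination* starts with the factors as tables. Each step replaces two tables by their product, or eliminates a variable from the only table that still contains it. All summations precede all maximizations, and the last table is the number $Z$. The *cost* of a surrogate is the total number of entries in all tables, factors included, in its cheapest elimination.

Value iteration is not a surrogate, because it alternates summation and maximization.

## 3 Methods

We first construct a surrogate, and then show that its trade-off between cost and error is optimal for two successors per action.

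### 3.1 A MAP model that approaches planning

Cut the horizon into blocks of $\ell$ steps and maximize over the states at the cuts. Each cut loses at most a factor $n$ in $e^{\lambda F_\lambda}$. Inside a block, unfold the tree of outcomes and give each of its nodes an action variable. Finally, replace the sum over leaves by a maximum over the ways of distributing a population of particles among them.

**Theorem 1 (Upper bound).** *Let $\lambda>0$ and $n,d\ge2$. Suppose the dynamics have at most $n$ states, at most $n$ actions, and at most $d$ successors per state-action pair. For every integer $\ell\ge1$ there is a MAP surrogate, both log-linear and monotone, of cost at most $T(nd^\ell)^{O(1)}$, such that for all $R$,*
$$0\le F_\lambda(R)-\hat F(R)\le\frac{(\lceil T/\ell\rceil+1)(\log n+1)}{\lambda}.$$
*Its maximizing configuration gives a history-dependent policy with utility at least $\hat F(R)$.*

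Appendix A gives the proof.

### 3.2 A matching lower bound

We show that a surrogate of limited cost must rank some pair of planning problems wrongly. No recalibration of its output can repair this.

**Theorem 2 (Lower bound).** *There is a constant $c>0$ such that, for all sufficiently large $n$, some dynamics with at most $n$ states, at most $n$ actions and two equally likely successors per state-action pair have the following property. Let*
$$\max\{n,T\}\le S\le\exp(\min\{n^c,cT\}),\qquad B>0.$$
*Take any surrogate of cost at most $S$ that is monotone, or log-linear with finite error. Then there are rewards $R^+,R^-$ with entries in $\{0,-B\}$ such that $Z(R^-)\ge Z(R^+)$, although for every $\lambda\ge0$,*
$$F_\lambda(R^+)=0,\qquad F_\lambda(R^-)\le-\frac{cT}{\log S}\min\Big\{B,\frac{\log n}{\lambda}\Big\}.$$
*For $\lambda=0$ the minimum means $B$. The error is therefore at least half of this gap.*

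The proof is in Appendices B–E and has three ingredients.

1. A standard elimination can be reorganized into $O(\log S/\log n)$ rounds of wide sums or maxima of products.
2. In the hard MDP, the agent labels both successors before a coin selects one. Under $R^+$, a hidden labeling avoids all penalties. Under $R^-$, a hidden potential certifies that a block is crossed without penalty with probability only $n^{-\Omega(1)}$.
3. Each quantity computed in a round can be approximated using few labels at a time. The potential can be made to pass all checks on those labels, at the price of $O(\log n)$ steps of block length per round.

Blocks of length $O(\log S)$ therefore suffice, and every block contributes to the gap.

### 3.3 The optimal trade-off

**Corollary 3.** *There are constants $c,C>0$ such that the following holds for $\lambda>0$, sufficiently large $n$, and $(nT)^C\le S\le\exp(\min\{n^c,cT\})$. In the worst case over dynamics with at most $n$ states, $n$ actions and two successors per state-action pair, the infimum of the error over log-linear surrogates of cost at most $S$ is*
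$$\Theta\Big(\frac{T\log n}{\lambda\log S}\Big).$$
*This holds separately for marginal, MAP and MMAP inference. It also holds for monotone surrogates.*

*Proof.* For the lower bound, take $B=(\log n)/\lambda$ in Theorem 2. For the upper bound, take $\ell$ to be a small constant multiple of $\log S$ in Theorem 1. MAP is a special case of MMAP. For marginal inference, raise all factors to a large power, sum over all variables, and divide $\alpha$ by that power. The cost is unchanged, and the estimate converges to the MAP estimate uniformly in $R$. ∎

## 4 Consequences for the standard types of inference

### 4.1 Their ranking depends on the graph

Let the state be a fresh fair bit at every step, and charge $B$ whenever the binary action differs from the current state. Then $F_\lambda=0$, while $F_\lambda^{\rm MMAP}\to-T\log2/\lambda$ as $B\to\infty$. By Eq. (1), MAP and marginal$^{\rm U}$ do no better. With zero rewards, marginal inference overshoots by $T\log2/\lambda$. This gives the first row of Table 1.

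On the usual graph, MMAP is the tightest lower bound in Eq. (1). Once the graph can be chosen, Corollary 3 gives all three types the same worst-case rate. For $T=n$, cost $n^k$ buys an error of $\Theta(1/(\lambda k))$ per step throughout the range of the corollary.

### 4.2 One coin per step is enough

For deterministic dynamics and a known initial state, MAP inference is exact on the usual graph (Lázaro-Gredilla et al., 2024). The MDP of Theorem 2 flips just one fair coin per step. If $c^{-1}\log n\le T\le n^c$, we may take $S=e^{cT}$. In either class of surrogates, a total error below $(\log n)/(2\lambda)$ then requires cost exponential in $T$. Value iteration solves the same MDP in polynomial time.

## 5 Related work

**Planning as inference.** Attias (2003) and Levine (2018) use MAP or marginal inference for control. Todorov (2006) studies linearly solvable problems and approximate embeddings of ordinary MDPs into them. Toussaint and Storkey (2006) optimize a policy inside the model, which is an exact formulation but is not solved by one cheap elimination. The closest work is Lázaro-Gredilla et al. (2024), whose separation concerns the usual graph. We know of no earlier matching bounds on cost and error when the graph is free.

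Our construction combines familiar devices. These are replication to trade sums against maxima (Doucet et al., 2002), count variables (Sheldon and Dietterich, 2011), and conditioning on the endpoints of a time interval, which is exact in deterministic control (Särkkä and García-Fernández, 2021).

**Complexity of planning.** Exact MDP planning is P-hard (Papadimitriou and Tsitsiklis, 1987). The log-space public-coin verifiers of Goldwasser et al. (2015) give similar evidence against fast parallel approximation. Such evidence relies on unproved separations of complexity classes.

Unconditional bounds for exact computation are known for semiring circuits (Jerrum and Snir, 1982) and for monotone and convex networks (Bakaev et al., 2025). Closest to our lower bound are the monotone depth bounds of Raz and McKenzie (1999), extended to real gates by Bonet et al. (2000). Their generation problem becomes an MDP if each conjunction is read as a coin flip. A rejected input can then still succeed with probability exponentially close to one, so this translation does not give the gap in Theorem 2.

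**Proof techniques.** Appendix B uses the balancing of Brent (1974) and Valiant et al. (1983), followed by merging of levels as in Agrawal and Vinay (2008). Its removal of negative exponents is a standard normalization; see Jukna et al. (2020). The use of labels comes from Raz and McKenzie. Appendix E follows the approximation method of Razborov (1985), with ideas from the lifting literature (Göös et al., 2016; Garg et al., 2018; Lovett et al., 2022). Appendix D proves a version for weighted sums of the spread lemma (Alweiss et al., 2021), using second moments in the spirit of Mossel et al. (2022). We prove all the versions that we need.

## 6 Discussion

For two successors per action and $\lambda>0$, the worst-case error of log-linear or monotone surrogates falls only as the inverse logarithm of their cost, throughout the range of Corollary 3.

The result has several limits. The constant $c$ is small, and the hard MDP has polynomially many actions. With $d$ successors, the two bounds differ by a factor $\log d$. They also do not match for additive rewards, or for rewards much smaller than $(\log n)/\lambda$. Finally, the lower bound concerns exact elimination, so it does not restrict loopy message passing or linear programming relaxations.

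## Appendix A. Proof of the upper bound

**Cutting the horizon.** Split the horizon into $Q=\lceil T/\ell\rceil$ blocks of length at most $\ell$. Let $\mathcal B_i$ be the composition, over block $i$, of the backups
$$v\ \mapsto\ \Big(x\mapsto\max_a\sum_{x'}P(x'|x,a)e^{\lambda R_t(x,a,x')}v(x')\Big).$$
Then $e^{\lambda F_\lambda}=\sum_xP(x)(\mathcal B_1\cdots\mathcal B_Q\mathbf 1)(x)$.

Each $\mathcal B_i$ is monotone, subadditive and positively homogeneous. Put $M_i(x,y)=(\mathcal B_i\mathbf 1_y)(x)$, where $\mathbf 1_y$ is the indicator of state $y$. For $v\ge0$,
$$\max_yM_i(x,y)v(y)\le(\mathcal B_iv)(x)\le\sum_yM_i(x,y)v(y)\le n\max_yM_i(x,y)v(y).$$
Hence $Z^*=\max_{y_0,\dots,y_Q}P(y_0)\prod_iM_i(y_{i-1},y_i)$ satisfies
$$Z^*\le e^{\lambda F_\lambda}\le n^{Q+1}Z^*. \tag{2}$$

**Replacing sums by maxima.** Number the successors of each state-action pair $1,\dots,d$, padding with outcomes of probability zero. The outcome sequences $u$ of block $i$ form a $d$-ary tree with at most $D=d^\ell$ leaves.

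A start state $x$, together with an action $a_u$ at each internal node, determines a state $x_u$ at every node. For a leaf $u$, let $w_u$ be $\mathbf 1[x_u=y]$ times the product of the weights $Pe^{\lambda R_t}$ along its path. Then $M_i(x,y)=\max_{(a_u)}\sum_uw_u$.

Set $K=D^2$. The expansion
$$\Big(\sum_uw_u\Big)^K=\sum_{\sum_uk_u=K}K!\prod_u\frac{w_u^{k_u}}{k_u!} \tag{3}$$
has at most $(K+1)^D\le e^K$ terms. Its largest term therefore lies between $e^{-K}$ times the left side and the left side itself. Here $0^0=1$.

**The factor graph.** The variables are $y_0,\dots,y_Q$, and a state $x_u$ and count $k_u\in\{0,\dots,K\}$ at each tree node. Internal nodes also carry an action $a_u$ and the partial sums of their children's counts. The factors are:

- $P(y_0)^K$;
- $K!\,\mathbf 1[x_u=y_{i-1},\,k_u=K]$ at the root $u$ of block $i$;
- for child $j$ of $u$, the indicator that $x_{uj}$ is successor $j$ of $(x_u,a_u)$, times $(p_je^{\lambda R_t(x_u,a_u,x_{uj})})^{k_{uj}}$, where $p_j$ is the probability of that outcome;
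- indicators on consecutive partial sums that enforce $\sum_jk_{uj}=k_u$;
- $\mathbf 1[k_u=0\text{ or }x_u=y_i]/k_u!$ at each leaf of block $i$.

This model is log-linear and monotone. Eliminate each tree from the leaves upward, and then the $y_i$ in order. This uses $O(Qd^\ell)$ tables. Each has $O(1)$ variables with at most $\max\{n,K+1\}$ values, which gives the stated cost.

For fixed endpoints and actions, the counts in a block select one term of Eq. (3). Thus $e^{-Q}Z^*\le Z^{1/K}\le Z^*$. With $\hat F=(\log Z)/(\lambda K)$, Eq. (2) gives the error bound.

Finally, follow the maximizing actions while the trajectory agrees with the chosen $y_i$ at the cuts, and act arbitrarily otherwise. The agreeing trajectories alone contribute $P(y_0)\prod_i\sum_uw_u\ge Z^{1/K}$ to the expected exponentiated reward. ∎

## Appendix B. From surrogates to shallow circuits

**Lemma 1.** *A log-linear surrogate with finite error and cost $S$ has the same $Z$ as some monotone surrogate of cost at most $5TS$.*

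*Proof.* Fix a cheapest elimination. Consider a table entry $g$ that is not identically zero. Each assignment of the variables eliminated in forming $g$ gives a product of factor entries. This product is either zero or of the form $\exp(\phi_0+\langle\phi,R\rangle)$. Let $\mu(g)$ be the coordinatewise minimum of these vectors $\phi$.

If $g=g_1g_2$, then $\mu(g)=\mu(g_1)+\mu(g_2)$. If $g$ is a sum or maximum of entries $g_i$, then $\mu(g)$ is the coordinatewise minimum of $\mu(g_i)$ over the nonzero $g_i$.

Finite error implies that $Z$ is nonzero and bounded on $\{R\le0\}$. Since $Z$ dominates each of its products, $\mu(Z)\ge0$.

Now make three changes.

1. Replace each original factor by its value at $R=0$.
2. Just before each elimination, multiply the table by a new factor on the same variables. Its entry at the position of $g_i$ is $e^{\langle\mu(g_i)-\mu(g),R\rangle}$, or $1$ if $g_i\equiv0$.
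3. Multiply the final result by $e^{\langle\mu(Z),R\rangle}$.

By induction, each original entry $g$ becomes $ge^{-\langle\mu(g),R\rangle}$, so the final value is $Z$. All new coefficients are nonnegative. Split each new factor into $T$ factors, one per time step. The resulting surrogate is monotone and has cost at most $S+2T(S+1)\le5TS$. ∎

A *circuit of arity $N$* is a finite collection of nonnegative functions of $R$, called gates. A gate of depth $0$ is a nondecreasing function of one table $R_t$. A gate of depth $j\ge1$ is either $\sum_i\Phi_i$ or $\max_i\Phi_i$. Each $\Phi_i$ is a nonnegative constant times a product of at most $N$ gates of smaller depth. After merging equal products, each gate in a circuit with $G$ gates has at most $(G+1)^N$ of the $\Phi_i$.

**Lemma 2.** *Let $3\le N\le S$. For a monotone surrogate of cost at most $S$, the function $Z$ is a gate in a circuit of arity $N$ with at most $2S^2$ gates and depth $O(\log S/\log N)$.*

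*Proof.* The tables of an elimination form a tree in which each node has at most two children. First suppose that all eliminations use the same operation $\oplus$, either sum or maximum.

Write $|A|$ for the number of nodes in the subtree of table $A$. If $C'$ is a child of $C$, then $C=M_{C,C'}C'$ in the $(\oplus,\times)$ semiring. The entries of the matrix $M_{C,C'}$ are $0$, $1$, or entries of the sibling of $C'$. For a descendant $D$ of $A$, let $M_{A,D}$ be the product of these matrices along the path.

Take all entries of all tables and matrices as gates. There are at most $S+S^2$. Give table $A$ weight $|A|$, and matrix $M_{A,D}$ weight $|A|-|D|$. Tables of weight $1$ and matrices of weight $0$ have depth $0$. The others are computed as follows.

- *A table $A$ of weight $s\ge2$.* Take a lowest descendant $C$ with $|C|>s/2$. Both $M_{A,C}$ and the children of $C$ have weight at most $s/2$. Each entry of $A$ is an $\oplus$ of products of at most three of their entries.
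- *A matrix $M_{A,D}$ of weight $s\ge1$.* Take the lowest $C$ on the path with $|A|-|C|\le s/2$, and let $C'$ be the next node. Then $M_{A,D}=M_{A,C}M_{C,C'}M_{C',D}$. The outer matrices have weight at most $s/2$. The middle one uses at most one table, of weight at most $s$.

The weight halves at least every two levels, so this circuit has arity $3$ and depth $O(\log S)$.

Put $k=\lfloor\log_3N\rfloor$. By distributivity, a gate with depth in $(jk,(j+1)k]$ is an $\oplus$ of products of at most $3^k\le N$ gates of depth at most $jk$. This reduces the depth to $O(\log S/\log N)$ without adding gates.

For MMAP, no summation lies above a maximization in the tree. Apply the construction to the subtrees rooted at the topmost summations, and then to the rest of the tree. The depth bound doubles and the bound on gates is unchanged. ∎

## Appendix C. The hard MDP

Throughout Appendices C–E, $N$ is a sufficiently large power of two, $0\le J<N$ is an integer, and $T\le2^N$. Set
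$$b=6\log_2N,\qquad m=N^{36},\qquad \epsilon=N^{-3},\qquad \ell=(3J+7)\log_2N.$$
Assume $\ell\le T$. Let $\Sigma=\{0,\epsilon,2\epsilon,\dots,1\}$ and $q=|\Sigma|=N^3+1$.

### C.1 Dynamics and rewards

A state is a pair $(u,s)$, with a register $u\in\{0,1\}^b$ and a label $s\in[m]$. An action is a pair of labels $(a_0,a_1)$. After the action, a fair bit $o$ is drawn. The register drops its first bit and appends $o$, and the label becomes $a_o$. The initial state is fixed. There are $N^{42}$ states and $N^{72}$ actions, and the dynamics depend only on $N$.

Use $Q=\lfloor T/\ell\rfloor$ blocks of $\ell$ steps, and give any remaining steps zero reward. A *node* $y=(i,h,u)$ consists of a block $i$, a height $h=h(y)\in\{0,\dots,\ell\}$, and a register $u$. It represents time $(i-1)\ell+h+1$. If $h<\ell$, it has two children $y0,y1$ in the same block. Nodes with $0<h<\ell$ are called *sites*, and $U$ is the set of sites.

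Let $p(y,z)$ be the probability that the random walk from $y$ visits $z$. It is $1$ if $z=y$. Otherwise it vanishes unless $z$ is later in the same block, in which case
$$p(y,z)\le2^{-\min\{h(z)-h(y),\,b\}}. \tag{4}$$

We define two families of rewards. In both, a choice $(y,s,a_0,a_1)$ of node, label and action earns $0$ if it is *allowed* and $-B$ otherwise.

- A *labeling* $\sigma:U\to[m]$ defines $R^\sigma$. A choice is allowed if $s,a_0,a_1$ agree with $\sigma$ at those of $y,y0,y1$ that are sites.
- A *potential* $V:U\times[m]\to\Sigma$ defines $R^V$. Extend $V$ by $\epsilon$ at height $0$ and by $1$ at height $\ell$. A choice is allowed if
$$\tfrac12\big(V(y0,a_0)+V(y1,a_1)\big)\le V(y,s)+2\epsilon. \tag{5}$$

**Lemma 3.** *For all $\sigma$, $V$ and $\lambda\ge0$, we have $F_\lambda(R^\sigma)=0$ and $F_\lambda(R^V)\le-\frac Q2\min\{B,(\log N)/\lambda\}$.*

*Proof.* Under $R^\sigma$, choosing the labels prescribed by $\sigma$ avoids every penalty.

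Under $R^V$, fix a policy and a block, and condition on the history before the block. Let $M_h$ be the potential at height $h$, times the indicator that the block has had no penalty so far. Then $M_0=\epsilon$, and Eq. (5) gives $\mathbb EM_{h+1}\le\mathbb EM_h+2\epsilon$. The probability of no penalty in the block is therefore $\mathbb EM_\ell\le(2\ell+1)\epsilon\le1/N$. This proves the case $\lambda=0$.

For $\lambda>0$, multiplying the conditional bounds over blocks gives $F_\lambda(R^V)\le-Q\,\omega(\lambda B)/\lambda$, where
$$\omega(z)=-\log\big(1/N+(1-1/N)e^{-z}\big).$$
This function is increasing and concave. It satisfies $\omega(0)=0$ and $\omega(\log N)\ge\log(N/2)\ge\frac12\log N$. Hence $\omega(z)\ge\frac12\min\{z,\log N\}$. ∎

### C.2 Partial potentials that can be extended

An *assignment* is a map $\beta:I\to\Sigma$ on a set $I$ of sites. We single out assignments that keep some slack in Eq. (5). For $0\le j\le J+1$, put
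$$\psi_j(y)=\epsilon\,2^{h(y)}(N^2+1)^{j-J-1},\qquad \eta_j=(J+1-j)N^{-4}\le\epsilon.$$
For a function $v$ on nodes, write $\bar v(y)=\frac12(v(y0)+v(y1))$.

A *level-$j$ witness for $I$* is a function $v$ from nodes to $[0,1]$, equal to $\epsilon$ at height $0$ and to **zero** at height $\ell$, such that
$$v(y)\ge\bar v(y)-\eta_j\quad\text{for every site }y, \tag{6}$$
$$v(y)\ge\min\{1,\ \bar v(y)+\psi_j(y)-\eta_j\}\quad\text{if }y\in I\text{ or }h(y)=0. \tag{7}$$
At any node, inequality (7) implies inequality (6).

Let $\mathcal G_j$ consist of all assignments obtained from a level-$j$ witness for some $I$, by restricting it to $I$ and rounding up to $\Sigma$. This family is closed under restriction, and $\mathcal G_j\subseteq\mathcal G_{j-1}$. The function that vanishes on all sites shows that $\mathcal G_{J+1}$ contains the empty assignment.

**Lemma 4 (Extension).** *Let $j\ge1$, and let $\beta\in\mathcal G_j$ have domain $I$. For any set $I'$ of at most $N^2$ further sites, $\beta$ extends to a member of $\mathcal G_{j-1}$ with domain $I\cup I'$.*

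*Proof.* Let $v$ be a witness for $\beta$, and define
$$\Delta(y)=\sum_{z\in I'}p(y,z)\min\{1,\psi_{j-1}(z)\}.$$
Below height $\ell$, we have $\Delta(y)=\bar\Delta(y)+\mathbf 1[y\in I']\min\{1,\psi_{j-1}(y)\}$.

Put $w=\min\{1,v+\Delta\}$ on $U\setminus I$, and $w=v$ elsewhere. Then $\bar w\le\bar v+\bar\Delta$ and $\bar w\le1$. We check that $w$ is a level-$(j-1)$ witness for $I\cup I'$.

For a site $y\notin I$, inequality (6) for $v$ gives
$$v(y)+\Delta(y)\ge\bar w(y)-\eta_j+\mathbf 1[y\in I']\min\{1,\psi_{j-1}(y)\}.$$
Since $\eta_j\le\eta_{j-1}$, this proves (6) for $w$ at $y$. It also proves (7) when $y\in I'$ and $\psi_{j-1}(y)\le1$. If $y\in I'$ and $\psi_{j-1}(y)>1$, then $\Delta(y)\ge1$, so $w(y)=1$ and (7) again holds.

Now let $y\in I$ or $h(y)=0$. By Eq. (4), each summand of $\Delta(y)=\bar\Delta(y)$ is at most $\psi_{j-1}(y)+N^{-6}$. Thus
$$\bar w(y)+\psi_{j-1}(y)-\eta_{j-1}\le\bar v(y)+(N^2+1)\psi_{j-1}(y)+N^{-4}-\eta_{j-1}=\bar v(y)+\psi_j(y)-\eta_j.$$
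Since $w(y)=v(y)$, inequality (7) is preserved. ∎

In particular, every set of at most $N$ sites carries an assignment in $\mathcal G_J$.

For a step $t$ inside a block, let $U_t$ be the sites at times $t$ and $t+1$. For later steps, put $U_t=\emptyset$. Then $|U_t|\le2N^6$, and $R^\sigma_t$ depends only on the labels of $U_t$.

**Lemma 5 (One time step).** *For every $\beta\in\mathcal G_0$ and every $t$, there is an assignment $\beta^*$ on $U_t$, agreeing with $\beta$ where both are defined, with the following property. If $V(y,\sigma(y))=\beta^*(y)$ for all $y\in U_t$, then $R^V_t\ge R^\sigma_t$ entrywise.*

*Proof.* Steps outside the blocks are trivial. Let $v$ be a witness for $\beta$.

If the step starts at height at most $\ell-2$, let $\beta^*$ be $v$ rounded up. At each node $y$ of that height, the average of $\beta^*$ over its children is at most
$$\bar v(y)+\epsilon\le v(y)+\eta_0+\epsilon\le v(y)+2\epsilon.$$
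So every choice allowed by $\sigma$ satisfies Eq. (5).

If the step starts at height $\ell-1$, let $\beta^*=1$. Every choice allowed by $\sigma$ again satisfies Eq. (5). At this height, the choice of $\ell$ gives $\psi_0\ge2$. Inequality (7) then forces $\beta=1$ wherever it is defined at this height, so the two assignments agree. ∎

## Appendix D. A spread lemma for weighted sums

A *term* $\tau$ is a partial labeling, viewed as a set of *cells* $(y,\tau(y))\in U\times[m]$. Write $V[\tau]$ for the assignment $y\mapsto V(y,\tau(y))$. Set
$$r=2N^6,\qquad L=N^8,\qquad\kappa=\sqrt m=N^{18}\ge17rqL.$$
A nonempty set $X$ of labelings of $U'\subseteq U$ is *spread* if $\Pr_{\sigma\in X}[\tau\subseteq\sigma]\le\kappa^{-|\tau|}$ for every term $\tau$ on $U'$, where $\sigma$ is uniform in $X$.

Suppose that each term $\tau$ on $U'$ of size at most $r$ is given a pattern $\beta_\tau:\operatorname{dom}\tau\to\Sigma$. Patterns of different terms need not agree. For a family $\mathcal D$ of such terms, say that $\sigma$ *hits* $\mathcal D$ if it contains a member of $\mathcal D$. Say that $V$ hits $\mathcal D$ if $V[\tau]=\beta_\tau$ for some $\tau\in\mathcal D$.

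**Lemma 6.** *Let $X$ be spread, and let $\mathcal D_1,\dots,\mathcal D_W$ be such families, with weights $w_i\ge0$. For uniformly random $V:U'\times[m]\to\Sigma$, with probability at least $1-(W+1)e^{-L/17}$,*
$$\sum_iw_i\mathbf 1[V\text{ hits }\mathcal D_i]\ \ge\ \min_{\sigma\in X}\sum_iw_i\mathbf 1[\sigma\text{ hits }\mathcal D_i].$$

*Proof.* **Independent trials.** Give each cell an independent uniform color in $[L]$. A term is *active* for a color if all its cells have that color and $V[\tau]=\beta_\tau$.

Suppose that for each color, some event determined by its active terms has probability at least $1/17$ and implies a fixed property $E$ of $V$. By averaging, there is a coloring for which the conditional probabilities of these $L$ events sum to at least $L/17$. Given that coloring, the events depend on disjoint entries of $V$, so they are independent. Hence
$$\Pr[E\text{ fails}]\le e^{-L/17}. \tag{8}$$

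**Moments of one trial.** Fix a color. Put $p=1/(qL)$ and $\xi_\tau=p^{-|\tau|}\mathbf 1[\tau\text{ active}]$. Below, $\mathbb E$ averages over $V$ and the coloring, while $\mathbb E_\sigma$ averages over $X$.

We have $\mathbb E\xi_\tau=1$ and $\mathbb E[\xi_\tau\xi_{\tau'}]\le p^{-|\tau\cap\tau'|}$. For $|\tau|\le r$, spreadness gives
$$\mathbb E_\sigma\, p^{-|\tau\cap\sigma|}\le\sum_{\tau'\subseteq\tau}(p\kappa)^{-|\tau'|}\le\Big(1+\frac1{17r}\Big)^r\le\frac{17}{16}. \tag{9}$$

Whenever $\sigma$ hits $\mathcal D_i$, choose a member $\tau_i(\sigma)\subseteq\sigma$. Define
$$\pi_i=\Pr_\sigma[\sigma\text{ hits }\mathcal D_i],\qquad A_i=\mathbb E_\sigma\big[\mathbf 1[\sigma\text{ hits }\mathcal D_i]\,\xi_{\tau_i(\sigma)}\big].$$
Then $\mathbb EA_i=\pi_i$, and $A_i>0$ implies that $V$ hits $\mathcal D_i$. Since $p^{-|\tau\cap\sigma|}\ge1$, Eq. (9) gives
$$\mathbb E[\xi_\tau A_i]\le\pi_i+\mathbb E_\sigma\big[p^{-|\tau\cap\sigma|}-1\big]\le\pi_i+\tfrac1{16}. \tag{10}$$

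**Common families.** Call $i$ *common* if $\pi_i\ge1/16$, and *rare* otherwise. For common $i$, Eq. (10) gives $\mathbb EA_i^2\le\pi_i(\pi_i+1/16)\le2\pi_i^2$. Thus $\Pr[A_i>0]\ge1/2$. By Eq. (8), $V$ hits every common family except with probability at most $We^{-L/17}$.

**Rare families.** Let $w(\sigma)$ be the total weight of the rare families hit by $\sigma$, and let $w_*=\min_{\sigma\in X}w(\sigma)$. We show that $V$ hits rare weight at least $w_*$ except with probability at most $e^{-L/17}$. We may assume $w_*>0$. Define
$$H=\mathbb E_\sigma\sum_{\substack{i\text{ rare}\\ \sigma\text{ hits }\mathcal D_i}}\frac{w_i}{w(\sigma)}\,\xi_{\tau_i(\sigma)}\,\mathbf 1[A_i\le1/4].$$
For each $\sigma$, the coefficients $w_i/w(\sigma)$ sum to one.

For rare $i$, Eq. (10) gives $\mathbb E[\xi_\tau\mathbf 1[A_i>1/4]]\le4\,\mathbb E[\xi_\tau A_i]\le1/2$. Hence $\mathbb EH\ge1/2$. Dropping the indicators $\mathbf 1[A_i\le1/4]$ and using Eq. (9) gives $\mathbb EH^2\le17/16$. By the Paley–Zygmund inequality,
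$$\Pr[H\ge1/4]\ge\frac{(\mathbb EH)^2}{4\,\mathbb EH^2}\ge\frac1{17}.$$
On the other hand,
$$H\le\sum_{i\text{ rare}}\frac{w_i}{w_*}A_i\mathbf 1[A_i\le1/4]\le\frac1{4w_*}\sum_{i\text{ rare}}w_i\mathbf 1[V\text{ hits }\mathcal D_i].$$
So $H\ge1/4$ implies that $V$ hits rare weight at least $w_*$, and Eq. (8) applies.

When both conclusions hold, $V$ hits at least as much total weight as a labeling that attains $w_*$. ∎

## Appendix E. Proof of the lower bound

### E.1 Shallow circuits rank some pair wrongly

For a gate $g$, write $g(\sigma)=g(R^\sigma)$ and $g(V)=g(R^V)$.

**Lemma 7.** *Let $Z$ be a gate of depth $J$ in a circuit of arity $N$ with at most $2^N$ gates. Then $Z(V)\ge Z(\sigma)$ for some potential $V$ and labeling $\sigma$.*

*Proof.* Discard gates that $Z$ does not use. There are fewer than $2^{2N}$ cells, so there are at most $2^{2Nk}$ terms of size at most $k$. Call a term *short* if its size is at most $N$. Let $V$ be uniform, and put $\delta=2^{-N^3}$.

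**Step 1: lower estimates on potentials.** Let $Y_{-1}$ be the set of all potentials. For $j=0,\dots,J$, each gate $g$ of depth $j$, and each short term $\tau$, define
$$\theta_g(\tau)=\max\big\{\theta\ge0:\ \Pr[V\in Y_{j-1},\ V[\tau]\in\mathcal G_j,\ g(V)<\theta]\le\delta\big\}.$$
Obtain $Y_j$ from $Y_{j-1}$ by removing all these events at $\theta=\theta_g(\tau)$.

The total probability removed over all levels is at most $2^{N+2N^2}\delta$. By the remark after Lemma 4, $\Pr[V[\tau]\in\mathcal G_j]\ge q^{-N}$. This exceeds $(2^{N+2N^2}+1)\delta$, so each $\theta_g(\tau)$ is finite. The maximum is attained because the probability is left-continuous in $\theta$. We have obtained two facts.

- **(a)** If $g$ has depth $j$, $\tau$ is short, $V\in Y_j$ and $V[\tau]\in\mathcal G_j$, then $g(V)\ge\theta_g(\tau)$.
- **(b)** For every short $\tau$, some $V\in Y_J$ has $V[\tau]\in\mathcal G_J$.

Say that $\sigma$ is *covered at $g$* if $g(\sigma)\le\theta_g(\tau)$ for some short $\tau\subseteq\sigma$. By (a) and (b), it suffices to find a labeling covered at $Z$.

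Fix a gate $g$ of depth $j$. Let $X_g$ be the set of labelings that are covered at all gates of smaller depth but not at $g$. We claim that $X_g$ contains at most a $\kappa^{-N}$ fraction of all labelings. Since $2^N\kappa^{-N}<1$, the claim gives a labeling covered at every gate.

**Step 2: passing to a spread set.** Suppose that the claim fails. Take an inclusion-maximal term $\rho$ with
$$\Pr_{\sigma\in X_g}[\rho\subseteq\sigma]\ge\kappa^{-|\rho|}.$$
One exists, because the empty term satisfies the inequality. The left side is less than $\kappa^Nm^{-|\rho|}=\kappa^{N-2|\rho|}$, so $\rho$ is short.

Let $X=\{\sigma\in X_g:\rho\subseteq\sigma\}$. By maximality of $\rho$, this set is spread when viewed on $U'=U\setminus\operatorname{dom}\rho$. Put $\Lambda=\min_{\sigma\in X}g(\sigma)$.

We will show that $\theta_g(\rho)\ge\Lambda$. A minimizing $\sigma$ is then covered at $g$, which is a contradiction.

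**Step 3: describing the gate by terms.** Fix $\beta\in\mathcal G_j$ with the same domain as $\rho$. On the terms of $U'$ of size at most $r$, we construct patterns $\beta_\tau$ and nonnegative functions $s_i$ such that
$$g(\sigma)\le\sum_i\max_{\tau\subseteq\sigma}s_i(\tau)\qquad\text{for }\sigma\in X, \tag{11}$$
$$g(V)\ge\sum_i\max_{\tau:\,V[\tau]=\beta_\tau}s_i(\tau)\qquad\text{for }V\in Y_{j-1}\text{ with }V[\rho]=\beta. \tag{12}$$
On terms not mentioned below, set $s_i=0$ and choose any pattern.

*Depth zero.* Suppose $g$ depends on $R_t$, and take $\beta^*$ from Lemma 5. Use a single function $s_1$. For each $\tau$ with domain $U_t\cap U'$, let $s_1(\tau)$ be the common value of $g(\sigma)$ over all $\sigma\supseteq\rho\cup\tau$. Let $\beta_\tau$ be the restriction of $\beta^*$. Eq. (11) is immediate. Eq. (12) follows from Lemma 5 and the monotonicity of $g$.

*A sum gate $g=\sum_i\Phi_i$.* For $|\tau|\le N^2$, use Lemma 4 to choose $\beta_\tau$ with $\beta\cup\beta_\tau\in\mathcal G_{j-1}$. If $\Phi_i=\gamma_i\prod_kg_{ik}$, put
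$$s_i(\tau)=\gamma_i\prod_k\max\{\theta_{g_{ik}}(\tau'):\ \tau'\subseteq\rho\cup\tau,\ \tau'\text{ short}\}.$$

Each $\sigma\in X$ is covered at each of the at most $N$ gates in $\Phi_i$. The union of the covering terms, with $\rho$ removed, is a term $\tau\subseteq\sigma$ of size at most $N^2$. It satisfies $\Phi_i(\sigma)\le s_i(\tau)$, which proves Eq. (11).

Now let $V\in Y_{j-1}$ have $V[\rho]=\beta$ and $V[\tau]=\beta_\tau$, where $|\tau|\le N^2$. For every $\tau'\subseteq\rho\cup\tau$, the assignment $V[\tau']$ lies in $\mathcal G_{j-1}$, and hence in every family of lower index. Fact (a) gives $\Phi_i(V)\ge s_i(\tau)$, which proves Eq. (12).

*A max gate $g=\max_i\Phi_i$.* Use the same construction, and replace the functions $s_i$ by the single function $\max_is_i$.

**Step 4: applying the spread lemma.** Let $z_1<z_2<\cdots$ be the positive values of $s_i$, and put $z_0=0$. For any nonempty set $\mathcal T$ of terms,
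$$\max_{\tau\in\mathcal T}s_i(\tau)=\sum_{k\ge1}(z_k-z_{k-1})\,\mathbf 1\big[\text{some }\tau\in\mathcal T\text{ has }s_i(\tau)\ge z_k\big].$$
The right sides of Eqs. (11) and (12) are therefore the two weighted sums of Lemma 6, with
$$W\le(2^N+1)^N\,2^{4N^7},\qquad\text{so that}\qquad (W+1)e^{-N^8/17}\le\delta.$$

Conditioning on $V[\rho]=\beta$ leaves $V$ uniform on $U'\times[m]$. Lemma 6 gives
$$\Pr\big[V\in Y_{j-1},\ g(V)<\Lambda\ \big|\ V[\rho]=\beta\big]\le\delta.$$
Multiply by $\Pr[V[\rho]=\beta]$ and sum over all $\beta\in\mathcal G_j$ with the domain of $\rho$. This shows that $\theta_g(\rho)\ge\Lambda$, as required. ∎

### E.2 Proof of Theorem 2

Let $N$ be the largest power of two with $N^{72}\le n$, and use the dynamics of Appendix C. Take $c\le1/100$.

By Lemma 1, we may assume that the surrogate is monotone, with cost at most $5TS\le5S^2$. Lemma 2 gives a circuit for $Z$ of arity $N$, with at most $50S^4$ gates and depth $J=O(\log S/\log N)$.

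We have $\log S\le n^c$ and $N>n^{1/72}/2$. For large $n$, it follows that $50S^4\le2^N$, $T\le2^N$ and $J<N$. Since $S\ge N$,
$$\ell=(3J+7)\log_2N\le C_1\log S$$
for an absolute constant $C_1$. If $c\le1/C_1$, then $\ell\le T$, and so $Q\ge T/(2C_1\log S)$.

Take $\sigma$ and $V$ from Lemma 7, and set $R^+=R^\sigma$ and $R^-=R^V$. Then $Z(R^-)\ge Z(R^+)$. Lemma 3 gives $F_\lambda(R^+)=0$ and
$$F_\lambda(R^-)\le-\frac{T}{4C_1\log S}\min\Big\{B,\frac{\log N}\lambda\Big\}.$$
For large $n$ we have $\log N\ge(\log n)/73$, so the stated gap holds once $c$ is small enough. Finally, $\hat F(R^-)\ge\hat F(R^+)$, so at least one of the two estimates is wrong by half the gap or more. ∎
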